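# Exact Planning under Hidden I.I.D. Execution Delay Is Undecidable, Even in Deterministic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Valensi et al. (2024) study Markov decision processes (MDPs) whose actions take effect after a random delay. They assume that the agent observes the delay values, and they leave the removal of this assumption to future work. We determine when it can be removed without losing computable optimal control. Fix a rational discount factor and a bounded i.i.d. delay law with rational probabilities, and hide the delays. If the largest and smallest delays differ by at most one, a finite state augmentation is optimal. If they differ by two or more, deciding whether the optimal value of a finite MDP exceeds a threshold is equivalent to the halting problem. Moreover, in one fixed MDP no optimal policy is computable or has finite memory. The same conclusions hold for the random-walk delays used in their experiments. For a suitable three-point law they hold even in deterministic MDPs that display every executed action, a class we solve in polynomial time when i.i.d. delays are observed. The undecidability concerns exact optimality. In our hard instances, $\Theta(\log(1/\varepsilon))$ bits of memory are necessary and sufficient for an $\varepsilon$-optimal policy.

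## 1 Introduction

A controller that sends commands over a network rarely knows when they take effect. Commands overtake one another, some are dropped, and others are held for several steps. The stochastic execution-delay MDP (SED-MDP) of Valensi et al. (2024) captures these effects. Their algorithm, DEZ, reads the current delay, forecasts the state at which the new action will arrive, and plans from there.

Both their theory and DEZ require the delay values to be observed. This requirement looks mild. The state is fully visible, the delays are bounded and independent of the dynamics, and an action older than the maximal delay can never be executed. One might therefore expect that, without it, a somewhat longer window of history would still suffice.

We ask: for which delay processes can an agent act optimally without seeing the delays? For i.i.d. delays, the answer depends only on the *spread*, the difference between the largest and smallest possible delay.

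Our contributions are the following. All instances are finite, with rational data.

1. **A dichotomy over all bounded i.i.d. laws.** With spread at most one, the hidden-delay problem is a finite MDP. With any larger spread, the strict value threshold problem is undecidable and some MDP has no computable optimal policy. The negative result also covers the random walk of Valensi et al. for every maximal delay $M\ge2$.
2. **A separation in deterministic environments.** With observed i.i.d. delays, a function of the forecast state and the current delay is optimal, and it can be found in polynomial time. With hidden delays from a fixed law on $\{0,7,12\}$, the problem is undecidable, even if executed actions are visible.
3. **A memory bound that is tight up to a constant factor.** In the hard instances, $\varepsilon$-optimality takes $\Theta(\log(1/\varepsilon))$ bits, even with non-stationary decision rules. Hence no finite augmentation is optimal.

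## 2 Related work

State augmentation turns a delayed MDP into a finite one when the delay is constant or reported to the agent (Altman & Nain, 1992; Katsikopoulos & Engelbrecht, 2003; Bouteiller et al., 2021). For constant delay, Walsh et al. (2009) prove NP-hardness and solve deterministic MDPs by forecasting. Fränzle et al. (2025) give complexity bounds for games under constant delay, which remain decidable. Wikman et al. (2026) treat delays that are unknown at decision time but reported afterwards. Derman et al. (2021) and Valensi et al. (2024) state sufficiency results for Markov policies under constant or observed delay, which we do not use. In linear-quadratic control, missing acknowledgements are known to make optimal controllers nonlinear (Schenato et al., 2007).

Exact planning in discounted partially observable MDPs is undecidable (Madani et al., 2003). Related results hold for seven-state probabilistic automata (Rote, 2024) and under ergodicity assumptions (Chatterjee et al., 2024). These reductions design the hidden dynamics. Here the hidden process is prescribed, no action influences it, and the environment cannot store anything out of the agent's sight.

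We borrow four ideas:

- Writing a word on a stack and testing it while popping appears in Etessami & Yannakakis (2015).
- Probabilistic automata that evaluate polynomials in letter counts appear, for example, in Bell (2022).
- Isolating a point by a second difference of hinge payoffs is the butterfly spread of Breeden & Litzenberger (1978).
- Our fair coins come from the trick of von Neumann (1951).

## 3 Preliminaries

An MDP has finite state and action sets $\mathcal S,\mathcal A$, a rational kernel $P$, a rational reward $r$, an initial state $s_0$ and a rational discount $\gamma\in(0,1)$.

In a SED-MDP, the action $a_t$ sent at time $t$ has a delay $z_t$ and arrives at time $e_t=t+z_t$. The delay process is exogenous. Its smallest and largest possible values are $m$ and $M$, and its spread is $w=M-m$. For $t<0$, the $a_t$ are default actions and $z_t=M$. At step $u$, the environment executes $a_{\tau_u}$, where
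$$\tau_u=\max\{t\le u: e_t\le u\}.$$

We use two classical facts.

- Every recursively enumerable set has the form $\{e:\exists n\in\mathbb N^k,\ D(e,n)=0\}$ for an integer polynomial $D$. This is the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich, 1993).
- For $i\in\{0,1\}$, let $E_i$ be the set of machines that halt on empty input with output $i$. Both sets are recursively enumerable, $E_0$ is $\Sigma_1$-complete, and no decidable set contains $E_0$ and avoids $E_1$ (Rogers, 1967).

## 4 Hidden Execution-Delay MDP

Delays are *hidden* if $a_t$ may depend only on $(s_0,a_0,\dots,a_{t-1},s_t)$, that is, on past states and sent actions. We write $v^\pi$ for the value of a policy and $v^*$ for the optimal value. In our hard instances the reward is a function of the state, so observing it would add nothing.

A policy has *$R$ memory states* if its action and next memory state are drawn as a function of $t$, $s_t$ and a memory state in $\{1,\dots,R\}$. This covers non-stationary Markov policies and all finite windows of history. A policy is *computable* if an algorithm can name, for each history, an action that it plays with positive probability.

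### 4.1 Age of the executed action

Delays affect the MDP only through the *age* $\alpha_u=u-\tau_u$.

**Example.** Let the delays be uniform on $\{0,1,2\}$. The age transitions $2\to2$, $2\to0$ and $0\to0$ each have probability $1/3$, while $0\to2$ is impossible. Suppose each observation rules out age 1 and is $\lambda$ times likelier at age 0 than at age 2. Then the posterior odds $y$ of age 0 against age 2 evolve as
$$y\leftarrow\lambda(y+1).\tag{1}$$
We will use these odds as an unbounded stack.

Call the delay process *jittery* if it is a Markov chain with rational probabilities such that:

- $w\ge2$ and $\mathbb P(z_0=M)>0$;
- each of its states has a self-loop of positive probability;
- some path $M=x_0,x_1,\dots,x_w=m$ with $x_i\ge M-i$ has positive probability.

Every rational i.i.d. law with $w\ge2$ is jittery, by the path $M,\dots,M,m$. The random walk of Valensi et al. starts at $M$ and moves up or down with probability $0.2$ each, truncated to $\{0,\dots,M\}$. It is jittery for $M\ge2$, by the path $x_i=M-i$.

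**Lemma 4.1.**

(a) *For i.i.d. delays with law $\zeta$ and $u\ge M$, the law of $\alpha_{u+1}$ given $\alpha_0,\dots,\alpha_u$ is that of $\min(\alpha_u+1,z)$, where $z\sim\zeta$.*

(b) *For jittery delays, every age path $(\alpha_M,\dots,\alpha_T)$ that starts at $M$ and stays in $\{m,M\}$ consists of $i\ge1$ copies of $M$ followed by $l\ge0$ copies of $m$. There are positive rationals $p_0,p_H,p_\times,p_L$ such that its probability is $p_0p_H^{i-1}$ if $l=0$, and $p_0p_H^{i-1}p_\times p_L^{l-1}$ otherwise.*

The proofs of this lemma and of the next proposition are in Appendix A.

### 4.2 Limits of optimal control

We begin with the cases that can be solved.

**Proposition 4.2.** *Let the delays be i.i.d. with a rational law.*

(a) *The problem reduces to a finite MDP if delays are observed, if each age is reported after its step, or if delays are hidden and $w\le1$.*

(b) *Suppose that the MDP is deterministic and delays are observed. Let $\hat s_{t+z_t}$ be the state forecast by running the pending actions. Some policy $a_t=f(\hat s_{t+z_t},z_t)$ is optimal, and $f$ can be found in time polynomial in $M$ and the input size.*

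Part (b) shows that the forecasting structure of DEZ can be exactly optimal, once the decision rule also receives $z_t$. Our two main theorems show what is lost when delays are hidden.

**Theorem 4.3.** *Fix a jittery delay process and a rational $\gamma\in(0,1)$, and hide the delays.*

1. *Deciding whether $v^*>\theta$, given an MDP, its default actions and a rational $\theta$, is $\Sigma_1$-complete.*
2. *There is an MDP in which no optimal policy is computable.*
3. *For the same MDP there is a constant $C$ such that every policy with $R$ memory states has $v^\pi\le v^*-(2R)^{-C}$.*

With Proposition 4.2(a), this gives the dichotomy: **for a fixed rational i.i.d. law of hidden delays, the threshold problem is decidable if and only if $w\le1$.**

Part 3 forces $\Omega(\log(1/\varepsilon))$ bits for $\varepsilon$-optimality. This order is attained by storing the first $O(\log(1/\varepsilon))$ states and following an optimal deterministic policy for that long.

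For the second theorem, let $\zeta_\rho$ be the law on $\{0,7,12\}$ with
$$\zeta_\rho(0):\zeta_\rho(7):\zeta_\rho(12)=(\rho-1):\rho^3(\rho-1):\rho^3.$$

**Theorem 4.4.** *Let $\rho$ be a sufficiently large power of two, and let the delays be hidden and i.i.d. with law $\zeta_\rho$. For every rational $\gamma\in(0,1)$, all three parts of Theorem 4.3 hold for deterministic MDPs whose state displays the last executed action.*

In this setting the delays are the only source of randomness. The agent even sees which action was executed. It is only uncertain about when that action was sent.

## 5 From Hidden Delays to Diophantine Equations

We define a one-player game with a stack, show that hidden delays simulate it, and then encode Diophantine equations in it.

### 5.1 Stack games

A *stack game* with base $K\ge8$ and $c$ coins is a finite directed graph with a start node and a register $x$, initially 1. Each edge carries one of the operations
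$$\text{push }d:\ \ x\leftarrow Kx+d,\qquad\quad \text{pop }d:\ \ x\leftarrow3+\frac{x-3-d}{K},$$
where $d\in\{0,\dots,K-1\}$. A pop does not check that $d$ is the last digit. There are three kinds of nodes:

- At a *chance node*, $c$ fair coins select an edge.
- At a *choice node*, the player selects one of two edges that carry the same operation.
- A *terminal node* pays a rational affine function of $x$.

Traversing an edge is a *move*. The payoff is multiplied by $\delta_+$ for each push and by $\delta_-$ for each pop, where $0<\delta_\pm\le K^{-3}$. Infinite plays pay zero. The player sees the whole play, and $\mathrm{val}$ denotes the optimal expected payoff.

Both operations are compositions of updates (1). Put $y=(K-1)(x-1)$ and $N=3(K-1)$. Apply $N$ updates, all with factor 1 except the $\nu$-th, which has factor $\lambda$. The result is $y\mapsto\lambda(y+\nu)+N-\nu$, and substitution gives
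$$\text{push }d:\ (\lambda,\nu)=(K,\ K-4+d),\qquad \text{pop }d:\ (\lambda,\nu)=(1/K,\ K+2+d).\tag{2}$$

### 5.2 Simulation by a delayed MDP

The simulating MDP rewards the agent for following a protocol, under which the posterior odds track $y$ and the agent's only freedom is to make the player's choices.

To read these choices off a deterministic policy, we use *reference runs*. Given a list of coin outcomes for $n$ moves, the reference run fixes all ages and all random draws of the environment. In each move, these depend only on that move's coins and operation. All pushes take the same amount of time. The run can be computed by querying the policy.

**Proposition 5.1.** *Fix a stack game and a rational $\gamma\in(0,1)$. Assume one of the following:*

(A) *the delays are jittery and $K>M$;*

(B) *the delays are i.i.d. with law $\zeta_\rho$, for an integer $\rho$ with $K=\rho^2\ge4c+8$.*

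*Then one can compute an MDP with hidden delays, rational weights $\delta_\pm$, and rationals $A_0$ and $A_1>0$ such that*
$$v^*=A_0+A_1\,\mathrm{val}.$$
*In case (B), the MDP is deterministic and displays the last executed action.*

*Moreover, there is $\eta>0$ such that the following holds for every deterministic policy $\pi$ and every reference run of $n\ge1$ moves. If $\pi$ breaches the protocol on the run, then $v^*-v^\pi\ge\eta^n$. If it chooses an edge whose value is $\Delta$ below that of the best edge, then $v^*-v^\pi\ge\eta^n\min(\Delta,1)$.*

The protocol, the reference runs and the proof are in Appendix B.

### 5.3 A game that tests a polynomial

Choose polynomials $D_0,D_1$ that represent $E_0,E_1$. Call the parameter $n_2$ and the unknowns $n_3,\dots,n_{k+2}$. By adding unused unknowns, we may assume that $k+1\ge2$ is a power of two.

Let $Q_i$ be a positive rational multiple of $1-2D_i^2$. On integer points, $Q_i>0$ exactly when $D_i=0$. With $n_\emptyset=1$ and a common $g\ge1$, write
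$$Q_i=\sum_{t\in\{\emptyset,2,\dots,k+2\}^g}q_{i,t}\,n_{t_1}\cdots n_{t_g},$$
scaled so that $|q_{i,t}|\le1$. For an integer $U\ge0$, let $Q_i[U]$ be the value of $Q_i$ when each $n_d$ is the number of occurrences of the digit $d$ in the base-$K$ expansion of $U$.

Let $K\ge k+4$ be a power of four, and put $c=\log_2K+g+1$. The size conditions of Proposition 5.1 hold for all large $K$. The game $\mathcal G$ has seven stages.

1. Toss a coin. On heads, push 2 and repeat. On tails, push 0. Let $e$ be the number of heads.
2. The player chooses $i\in\{0,1\}$. Push 0.
3. Push a uniform digit from $\{3,\dots,k+3\}$. Repeat with probability $1/2$.
4. The player chooses $\beta\in\{0,1\}$. Push 0, and let $X=Kx$.
5. Draw $\sigma\in\{-1,0,1\}$ with probabilities $\frac14,\frac12,\frac14$, and push $3+\sigma$. Now $x-3=X+\sigma$. Put $\chi=-1$ if $\sigma=0$, and $\chi=1$ otherwise.
6. Pop a uniform digit from $\{0,\dots,K-1\}$. Repeat with probability $1/2$.
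7. Pop 0. On this move, the player chooses between the terminal payoffs $0$ and $(1+\beta\chi\xi)(x-3)$.

The number $\xi$ is produced during stage 6 by $g$ independent samplers. Each sampler marks each popped digit with probability $1/2$. It outputs $\emptyset$ if it marked nothing, outputs the marked digit if it marked exactly one, and fails otherwise. If the outputs form an index $t$ of the sum above, then $\xi=q_{i,t}$. Otherwise $\xi=0$. Only finitely many nodes are needed to track this.

**Lemma 5.2.** *The value of $\mathcal G$ after stage 4 is $F(X)+\beta\,G(X)\,Q_i[X]$, where $G(X)>0$ and neither $F$ nor $G$ depends on $i$ or $\beta$.*

*Proof.* Suppose that stage 6 pops $d_1,\dots,d_n$, and put $U=\sum_l d_lK^{l-1}$. At the terminal node, $x-3=(X+\sigma-U)/K^{n+1}$. Since $|\xi|\le1$, the best final choice earns
$$(1+\beta\chi\xi)(X+\sigma-U)^+/K^{n+1}.$$
Given the digits, a sampler outputs $d$ with probability $2^{-n}n_d$, including the case $d=\emptyset$. So $\xi$ has conditional mean $2^{-gn}Q_i[U]$, independently of $\sigma$. With $W_n=\delta_+\delta_-^{n+1}2^{-n}K^{-2n-1}$, the value is
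$$\sum_{n\ge1}W_n\sum_{U=0}^{K^n-1}\mathbb E_\sigma\Big[\big(1+\beta\chi2^{-gn}Q_i[U]\big)(X+\sigma-U)^+\Big].$$
For every integer $j$,
$$\mathbb E_\sigma[\chi\,(j+\sigma)^+]=\tfrac14\big((j+1)^+-2j^++(j-1)^+\big)=\tfrac14\mathbf 1\{j=0\}.$$
Hence only $U=X$ contributes to the coefficient of $\beta$. The lemma follows with
$$F(X)=\sum_nW_n\sum_{U<K^n}\mathbb E(X+\sigma-U)^+,\qquad G(X)=\tfrac14\sum_{n:K^n>X}2^{-gn}W_n.\qquad\square$$

An optimal player therefore gains $G(X)\,Q_i[X]^+$ over the baseline $F(X)$. The expansion of $X$ has $n_2=e$, and stage 3 produces every tuple $(n_3,\dots,n_{k+2})$ with positive probability. This gives the following fact.

> $(\ast)$ At stage 2, the value of option $i$ is a baseline independent of $i$, plus a nonnegative excess. The excess is positive if and only if $e\in E_i$.

Let $\mathcal G_e$ be the variant in which the number of heads is fixed to $e$ and $i$ is fixed to 0. Let $\theta_e$ be its baseline, the value obtained with $\beta=0$.

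**Lemma 5.3.** *The number $\theta_e$ is rational and can be computed from $e$ and $\delta_\pm$.*

*Proof.* If stage 3 pushes $j$ digits, then $X$ has $\ell=e+j+5$ digits and leading digit 1. Thus $K^{\ell-1}-1\le X+\sigma\le K^\ell$, and
$$\sum_{U<K^n}\mathbb E(X+\sigma-U)^+=\begin{cases}K^nX-K^n(K^n-1)/2,&n<\ell,\\ (2X^2+2X+1)/4,&n\ge\ell.\end{cases}$$
We have $\theta_e=\sum_{j\ge1}\delta_+^{e+j+3}2^{-j}\,\mathbb E[F(X)\mid j]$. The $j$ digits are i.i.d., so $\mathbb E[X\mid j]$ and $\mathbb E[X^2\mid j]$ are explicit rational combinations of $1,K^j,K^{2j}$.

It follows that $\theta_e$ is an explicit finite combination of series $\sum a^jb^n$ over the regions $n<e+j+5$ and $n\ge e+j+5$. The ratios $a,b$ are rationals in $(0,1)$, because $\delta_\pm\le K^{-3}$. Summing these geometric series gives the claim. $\square$

### 5.4 Proof of Theorems 4.3 and 4.4

Apply case (A) of Proposition 5.1 for Theorem 4.3, and case (B) for Theorem 4.4.

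*Part 1.* In the MDP that simulates $\mathcal G_e$, fact $(\ast)$ shows that $v^*>A_0+A_1\theta_e$ if and only if $e\in E_0$. By Lemma 5.3, this is a many-one reduction. The problem lies in $\Sigma_1$ because finite-horizon values are computable and approach $v^*$ at a known rate.

*Part 2.* Take the MDP that simulates $\mathcal G$, and suppose that it has a computable optimal policy. At a history of positive probability, every action in the support of an optimal policy is greedy. Always playing the action named by the algorithm therefore gives a computable deterministic optimal policy.

Given $e$, compute its reference run with $e$ heads and read its choice at stage 2. By Proposition 5.1, there is no breach and the choice is optimal. By $(\ast)$, the choice is 0 on $E_0$ and 1 on $E_1$. This separates the two sets, a contradiction.

*Part 3.* Use the same MDP. By fixing the policy's random draws at every step, it suffices to treat deterministic non-stationary policies with $R$ memory states. Let $j$ be minimal with $2^j>R|\mathcal S||\mathcal A|^M$. Consider the $2^j$ reference runs in which $e=0$ and stage 3 pushes a word in $\{3,4\}^j$. Any breach in the runs considered here costs at least $\eta^{O(j)}$, so assume there is none.

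All these runs finish stage 4 at the same time. Two of them, with values $X<X'$, then have the same state, memory and last $M$ sent actions. Continue both with the same coins, chosen so that $\sigma=0$, the $j+5$ popped digits spell $U=X+1$, and one sampler fails. The two continuations are identical, so the policy makes the same final choice in both.

However, $X-U<0<X'-U$ and $\xi=0$. One of the two choices therefore loses at least $\delta_-K^{-j-6}$. Proposition 5.1 gives $v^*-v^\pi\ge2^{-O(j)}\ge(2R)^{-C}$. $\square$

## 6 Discussion

For general MDPs with i.i.d. delays, the observability assumption of Valensi et al. can be dropped without losing computable optimal control exactly when the spread is at most one. Beyond that, neither a longer action queue nor a recurrent network nor a search procedure that always terminates is optimal in every MDP. The results also indicate what an actuator should report. Returning the executed action is not enough, by Theorem 4.4. Returning its sending time is enough, by Proposition 4.2(a).

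The hard MDPs are purpose-built, and their value gaps are very small. They do not preclude good approximate control, and an $\varepsilon$-optimal policy can always be computed by truncating the horizon. We have not settled the non-strict threshold problem or correlated delays of spread one. Nor do we know which other delay laws make deterministic MDPs undecidable.

# Appendix

## A Ages and solvable cases

### A.1 Proof of Lemma 4.1

We have $\alpha_u=\min\{j\ge0:z_{u-j}\le j\}$, and therefore $\alpha_{u+1}\le\alpha_u+1$.

(a) An age history with $\alpha_u=j$ constrains each $z_{u-l}$ with $l<j$ only through $z_{u-l}>l$. For $i\le j$, the conditional probability of $\alpha_{u+1}>i$ is thus
$$\mathbb P(z>0)\prod_{l<i}\mathbb P(z>l+1\mid z>l)=\mathbb P(z>i).$$

(b) Since $w\ge2$, the age cannot jump from $m$ to $M$. The event $\alpha_M=\dots=\alpha_{M+i-1}=M$ says exactly that
$$z_1=\dots=z_i=M,\qquad z_{i+j}\ge M-j\quad(0<j<w).$$
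The next $l$ ages equal $m$ exactly when $z_{i+w}=\dots=z_{i+w+l-1}=m$.

Start a copy $(x_j)$ of the delay chain at $M$. Let $b_0$ be the probability that $x_j\ge M-j$ for all $j<w$, and let $b_1$ be the probability that, in addition, $x_w=m$. Both are positive. The Markov property gives the claim with $p_0=\mathbb P(z_1=M)\,b_0$ and $p_\times=b_1/b_0$, where $p_H$ and $p_L$ are the self-loop probabilities at $M$ and $m$. $\square$

### A.2 Proof of Proposition 4.2

(a) Augment the state with the last $M$ sent actions and with $\min(t,M)$.

- If delays are observed, also add $z_{t-M},\dots,z_t$.
- If ages are reported, also add the last $M$ ages and use Lemma 4.1(a).
- If $w\le1$, then $\alpha_t=z_{t-m}$. The ages are independent, so nothing more is needed.

(b) Call $t$ *effective* if $e_{t'}>e_t$ for all $t'>t$, and list the effective times as $0\le t_1<t_2<\cdots$. The action $a_{t_k}$ is executed at steps $e_{t_k},\dots,e_{t_{k+1}}-1$. No later action arrives before it, so $s_{e_{t_k}}$ equals the forecast made at time $t_k$. Rewards before $e_{t_1}$ do not depend on the policy.

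The event $\{t_k=t\}$ is the intersection of an event determined by $z_0,\dots,z_t$ with the event $\{z_{t+l}>z_t-l\text{ for all }l\ge1\}$. The latter has conditional probability $\psi(z_t)=\prod_{l\ge1}\mathbb P(z>z_t-l)>0$.

Condition on $t_k=t$ and on everything up to the choice of $a_t$. The holding time $h=e_{t_{k+1}}-e_{t_k}\in\{1,\dots,M+1\}$ and the next effective delay $z'$ then have the law
$$\Gamma(h,z'\mid z_t)=\frac{\zeta(z')\psi(z')}{\psi(z_t)}\prod_{l=1}^{i-1}\mathbb P(z\ge z'+l),\qquad i=z_t+h-z'\ge1.$$
This depends only on $z_t$. Every policy therefore acts in a semi-Markov decision process on pairs $(s,z)$, in which an action is held for $h$ steps and the future is discounted by $\gamma^h$. Linear programming finds an optimal stationary rule $f$ in polynomial time. Playing $f(\hat s_{t+z_t},z_t)$ at all times implements it at the effective ones. $\square$

## B Proof of Proposition 5.1

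### B.1 Enforcing the protocol

In both constructions, the state has a *game component*. It either records the current node and the progress of the current move, or it is permanently *dead*. The state also records a prize and two fines produced by the last transition. Its reward is
$$\text{prize}-B_1f_1-B_2f_2.$$
A prize is paid at most once, and $f_2\in\{0,1\}$.

An action consists of a header and a one-bit *vote*. At each time, exactly one header is *honest*, and default actions have honest headers. Certain pairs of sent actions are *twins*. A policy is *compliant* if it always uses honest headers and gives twins equal votes.

A *split* occurs when the game reads the vote of the older of two twins whose votes differ, and survives that step. Let $T_1$ be the first time a dishonest header is sent, and $T_2$ the time of the first split. A *breach* is either event.

We verify the following properties, for some computable rational $\kappa>0$ and some $\eta_0>0$.

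- **(P1)** Under honest policies, the expected discounted total of $f_1$ is a computable rational constant $\bar f$. Under any policy, it is at least $\bar f+\kappa\,\mathbb E\gamma^{T_1}$.
- **(P2)** Compliant policies never incur $f_2$. Under an honest deterministic $\pi$, its expected discounted total is at least $\kappa\,\mathbb E\gamma^{T_2}$. Moreover, some compliant $\pi'$ can be coupled with $\pi$ so that they play the same game until $T_2$.
- **(P3)** The expected discounted prize of a compliant policy is $A_1$ times the payoff of a randomized strategy in the stack game. Every strategy arises in this way.
- **(P4)** A reference run of $n$ moves, or its part up to the first breach, has probability at least $\eta_0^n$. If it contains no breach by $\pi$, then the strategy of $\pi'$ makes the same choices on those coins with probability at least $\eta_0^n$.

These properties imply the proposition. Let $C_0$ bound the absolute prize, and put
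$$B_2=\frac{2C_0+1}{\kappa},\qquad B_1=\frac1\kappa\Big(1+\frac{2(C_0+B_2)}{1-\gamma}\Big).$$
Given a deterministic $\pi$, let $\pi^h$ follow it before $T_1$ and be honest from then on. The terms other than $f_1$ change by at most $2(C_0+B_2)\gamma^{T_1}/(1-\gamma)$. So (P1) gives $v^\pi\le v^{\pi^h}-\mathbb E^\pi\gamma^{T_1}$.

Now apply (P2) to $\pi^h$. The discounted prizes of $\pi^h$ and $\pi'$ differ by at most $2C_0\gamma^{T_2}$, and hence
$$v^\pi\le v^{\pi'}-\mathbb E^{\pi}\gamma^{T_1}-\mathbb E^{\pi^h}\gamma^{T_2}.\tag{3}$$
Randomized policies are mixtures of deterministic ones. Thus (3) and (P3) give $v^*=-B_1\bar f+A_1\mathrm{val}$.

A reference run lasts $O(n)$ steps, so by (3) and (P4) a breach costs at least $\eta_0^n\gamma^{O(n)}$. Without a breach, a choice that is worse by $\Delta$ costs at least $A_1(\eta_02^{-c}\min\delta_\pm)^n\Delta$. A small enough $\eta$ covers both cases.

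### B.2 Case (A): jittery delays

**Headers.** The state shows $u\bmod(M+1)$ and the last $M+1$ terms $\omega_{u-M},\dots,\omega_u$ of a sequence of independent fair bits, with $\omega_t=0$ for $t\le0$. A header is a pair (stamp, echo). The honest header at time $t$ is $(t\bmod(M+1),\omega_t)$.

At step $u$, the *apparent age* of the executed action is $j=(u-\text{stamp})\bmod(M+1)$. Every step is independently *audited* with probability $1/2$, even after the game has died. An audit kills the game and charges
$$f_1=j+(2M+2)\,\mathbf 1\{\text{echo}\ne\omega_{u-j}\}.$$

*Proof of (P1).* An audited honest action is charged $\alpha_u$. So $\bar f=\frac12\sum_u\gamma^{u+1}\mathbb E\alpha_u$, which is a computable rational because $(z_{u-M},\dots,z_u)$ is a finite Markov chain.

Now condition on all delays and on everything up to the sending of a dishonest $a_t$. Suppose that it is executed and audited at step $u$.

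- If $j>\alpha_u$, the charge is at least $\alpha_u+1$.
- If $j=\alpha_u$, the echo is wrong, so the same bound holds.
- If $j<\alpha_u$, the bit $\omega_{u-j}$ is drawn after time $t$. The expected charge is then at least $M+1\ge\alpha_u+1$.

The event $T_1=t$ depends on the delays only through $z_0,\dots,z_{t-1}$. The action $a_t$ is executed by time $t+M$ whenever $z_t=\dots=z_{t+M}$. This has conditional probability at least $p^M$, where $p$ is the smallest self-loop probability. So (P1) holds for $\kappa\le\frac12\gamma^{M+1}p^M$.

**The game.** Steps $0,\dots,M$ are a warm-up, and the game dies unless $j=M$ at step $M$. After that, each move takes $N$ steps, one for each update in (2). A chance edge is drawn when its node is entered.

At a step with factor $\lambda$, the game survives with probability $d_H$ if $j=M$, with probability $d_L=d_H\lambda p_H/p_L$ if $j=m$, and with probability zero otherwise. These probabilities include escaping the audit. The rational constant $d_H>0$ is small enough that they are all at most $1/2$.

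In a choice move that starts at step $u_0$, the twins are $a_{u_0}$ and $a_{u_0+w}$. At step $u_0+M$, the surviving game reads and stores the executed vote, which selects the edge. At step $u_0+M+w$, a live game charges $f_2=1$ if $j=M$ and the executed vote differs from the stored one. Both steps lie within the move, since $K>M$.

At a terminal node, write the payoff as $b+b'(y+1)$. One more step is taken. If it is not audited, the prize is $2b/p_H$ when $j=M$ and $2b'/p_\times$ when $j=m$. The game then dies.

*Proof of (P3).* Under compliance, the stored vote does not depend on the age, and the bits $\omega_t$ serve only as randomization. Fix that randomization and a live history. Let $H$ and $L$ be the joint probabilities of this history and of the last age being $M$ and $m$, respectively. By Lemma 4.1(b), one step gives
$$H'=d_Hp_HH,\qquad L'=d_L(p_\times H+p_LL).$$
Thus $y=p_LL/(p_\times H)$ starts at 0 and obeys (1). By (2), it equals $(K-1)(x-1)$ after every move. The terminal step contributes $H\,(b+b'(y+1))$. This proves (P3), with
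$$\delta_\pm=(\gamma d_Hp_H)^N\le K^{-3},\qquad A_1=\gamma^{M+2}2^{-M-1}p_0.$$

*Proof of (P2).* At age $M$, step $u_0+M+w$ executes the younger twin, so compliant policies pay nothing. After a split, the game stays alive at age $M$ for $w$ more steps with probability $(d_Hp_H)^w$, and the fine is then charged. So any $\kappa\le\gamma^{w+1}(d_Hp_H)^w$ works.

The policy $\pi'$ uses honest headers and simulates $\pi$ on a private copy of $(\omega_t)$ drawn in advance. Given survival, the simulated observations from time $u_0$ to time $u_0+w$ are known at time $u_0$. So $\pi'$ can compute the vote that $\pi$ would put on the younger twin, and put it on both. Until a split, the two policies store the same votes.

*Proof of (P4).* In a reference run, all $\omega_t$ are zero, there is no audit, the game survives, and $\alpha_u=M$ for $u\ge M$. This has probability at least $2^{-O(n)}$. If there is no split, twins have equal votes. The strategy of $\pi'$ then makes the same choices whenever its first $O(n)$ private bits are zero. $\square$

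### B.3 Case (B): deterministic MDPs

Write $\zeta=\zeta_\rho$. The state shows $u\bmod22$ and the last executed action. Every rule below is a deterministic finite-state function of the executed actions.

**Headers.** A header is an even residue modulo 22, called a *label*. The honest label at time $t$ is $t$ if $t$ is even, and $t+7$ if $t$ is odd. For even $u\ge14$, the twins are $a_{u-7}$ and $a_u$, which share the label $u$. At every step $u$, the MDP charges $f_1=\varphi(u-\text{label}+7)$, for a function $\varphi:\mathbb Z_{22}\to\mathbb Q$ chosen as follows.

*Proof of (P1).* For $0\le j\le12$, the event $\tau_{t+j}=t$ depends only on $z_t,\dots,z_{t+j}$, so it is independent of $a_t$. Its probability is $\mu_j=\mathbb P(z\le j)\prod_{i<j}\mathbb P(z>i)>0$. The expected discounted fine caused by $a_t$ is therefore $\gamma^{t+1}\Phi(t-\text{label}+7)$, where
$$\Phi(i)=\sum_{j=0}^{12}\gamma^j\mu_j\,\varphi(i+j).$$
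Honest labels correspond to $i\in\{0,7\}$.

Put $\varphi=0$ on $\{8,\dots,19\}$. Since $\mu_0>0$, we can solve successively for $\varphi(7),\dots,\varphi(0)$ so that $\Phi(0)=\Phi(7)=0$ and $\Phi(1)=\dots=\Phi(6)=1$. These equations do not involve $\varphi(20)$ or $\varphi(21)$. Every other $\Phi(i)$ involves one of them with a positive coefficient, so taking both large gives $\Phi\ge1$ outside $\{0,7\}$. Then (P1) holds for $\kappa\le\gamma$, and $\bar f$ is the contribution of the default actions.

**Rounds.** The game dies unless step 13 executes label 6. Under honesty, this means that $\alpha_{13}=7$. From step 14 on, a live game proceeds in consecutive *rounds*. A round starts at an even step $u$, has length $\ell\in\{2,4,6\}$, and executes label $u$ throughout. Only the twins $a_{u-7}$ and $a_u$ can supply this label. Their vote is read at step $u$.

Lemma 4.1(a) gives the following.

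- The round starts on the older twin with probability $\zeta(7)$ if the previous age was at least 7. This is impossible if the previous age was at most 5.
- It starts on the younger twin with probability $\zeta(0)$, whatever the previous age.
- At each further step, the older twin persists with probability $\zeta(12)$, and the younger with probability $\zeta(7)+\zeta(12)=\rho\,\zeta(12)$.
- No switch between twins occurs inside a round, because $\zeta$ vanishes on $\{1,\dots,5\}$.

Let $H$ and $L$ be the joint probabilities of the label history and of ending on the older and the younger twin, respectively. The warm-up gives $L=0$. A round of length $\ell$ gives
$$H'=\zeta(7)\zeta(12)^{\ell-1}H,\qquad L'=\zeta(0)\big(\rho\,\zeta(12)\big)^{\ell-1}(H+L).$$
So $y=L/H$ becomes $\rho^{\ell-4}(y+1)$. The lengths $2,4,6$ perform update (1) with $\lambda=1/K,\,1,\,K$.

**Coins.** Consider the two sequences of round lengths
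$$I=(4,4),\qquad J=(6,\underbrace{4,\dots,4}_{K-1},2).$$
Each maps $y$ to $y+2$. The concatenations $IJ$ and $JI$ differ in their first round, but they have the same duration and the same effect on $(H,L)$. Accepting either one therefore yields a visible fair coin while performing four updates with $\lambda=1$.

**The game.** A move consists of three rounds of length 4, then $c$ coins, then one round for each remaining update in (2). The edge is known before the exceptional update is due, because $\nu\ge K-4>3+4c$. Any other label sequence kills the game. At a chance node, the coins select the edge. At a choice node, the vote read in the third round selects it.

Whenever the game survives the start $u$ of a round, the state remembers the executed label and vote through step $u+12$, even if the game dies meanwhile. It charges $f_2=1$ when an executed action has a remembered label and the opposite vote.

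At a terminal node entered at step $u$, write the payoff as $b+b'(y+1)$. Two steps later, the MDP pays $b'$. It adds $b/\zeta(7)^2$ if steps $u$ and $u+1$ executed the labels $u$ and $u-6$. The game then dies.

*Proof of (P3).* Those two labels occur exactly when $\alpha_u=\alpha_{u+1}=7$, which has weight $\zeta(7)^2H$. The terminal contribution is thus
$$bH+b'(H+L)=H\,(b+b'(y+1)).$$
Under compliance, votes do not distinguish twins. By Lemma 4.1(a), the warm-up is independent of later ages given $\alpha_{13}=7$. It therefore serves only as randomization, as do the unused coins of choice moves.

Every push has the same multiset of round lengths, whatever its digit and coins, and so does every pop. Define $\delta_\pm$ as $2^c\gamma^{\text{duration}}$ times the corresponding factor on $H$. Each round multiplies $H$ by at most $1/\rho\le1/2$, and a move has more than $c+6$ rounds. Hence $\delta_\pm\le K^{-3}$, and (P3) holds with $A_1=\gamma^{16}\,\mathbb P(\alpha_{13}=7)$.

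*Proof of (P2).* Under honesty, only the two twins can supply label $u$ during steps $u,\dots,u+12$. So compliant policies pay nothing. After a split at step $u$, the independent event $z_{u+1}=\dots=z_{u+12}=12$ causes $a_u$ to be executed at step $u+12$, which triggers the fine. So any $\kappa\le\gamma^{13}\zeta(12)^{12}$ works.

The policy $\pi'$ copies $\pi$ through time 13. It then simulates $\pi$, showing it in each round the vote that $\pi$ put on the younger twin. Until a split, this is exactly what $\pi$ would see.

If a choice move starts at $u_0$, the twins of its third round are sent at times $u_0+1$ and $u_0+8$. Given survival, the simulated observations in between are determined, because the first two rounds have fixed length. So $\pi'$ can compute the vote that $\pi$ would send at time $u_0+8$, and send it at time $u_0+1$. At other odd times after 13 it votes 0, and at each even time $u\ge14$ it repeats the vote of $a_{u-7}$. This policy is compliant and plays the same game as $\pi$ until $T_2$.

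*Proof of (P4).* In a reference run, $\alpha_u=12$ for $u\le12$ and $\alpha_{13}=7$. This occurs if $z_6=7$ and all other delays up to time 13 equal 12. Afterwards the older twin is always executed, with the round lengths dictated by the coins and the operations. The run has probability at least $2^{-O(n)}$. If there is no split, the twins that are read have equal votes. The strategy of $\pi'$ then makes the same choices whenever its warm-up and unused coins match those of the run, which has probability at least $2^{-O(n)}$. $\square$
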